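# Distribution-Free Prediction for Hidden Markov Models at the Birthday Threshold via Loops of the Sample Path

Claude

*Autonomous unpublished manuscript*

## Abstract

Conformal prediction has finite-sample coverage for Markov data when excursions from a repeatedly visited state are permuted. We ask how much repetition such a guarantee really needs. We study Hidden Markov Models (HMMs) whose state consists of a label, recorded during calibration, and one of $h$ regimes, never recorded. Only $h$ is known, and the initial distribution is arbitrary.

We give a randomized wrapper that returns either the set proposed by a given predictor or the whole space. Its marginal coverage is at least $1-\alpha$ for every such model. Fix $h$ and the predictor's window, and suppose the chain has $k$ labels and bounded mixing time. Once the calibration length $T$ reaches order $k^{h/(h+1)}\log^2k$, the wrapper accepts with high probability any predictor whose stationary error rate is below $\alpha$ by a margin $\tilde O(T^{-1/2})$. If $T=o(k^{h/(h+1)})$, every valid one-step method is essentially uninformative, even for IID uniform labels. For $h=1$ the threshold is therefore $\sqrt k$, up to logarithms, while one-step block permutation methods need order $k$.

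For $h=1$ we also dispense with mixing and recurrence. A path with $M$ loops supports a margin $\tilde O(M^{-1/4})$ on the state-conditional error rate, and this exponent is optimal. The main tool is a martingale showing that observed loops force approximate time invariance in an arbitrary homogeneous Markov chain.

## 1 Introduction

This paper determines, up to logarithmic factors, how long the sample path of a rapidly mixing HMM must be before it supports informative prediction sets whose coverage is guaranteed for all HMMs with the same number of regimes. It also treats chains that never mix. The problem is as follows.

**Problem of certifying a prediction for an unknown HMM:** Let $X_t=(Z_t,H_t)$, $t\ge0$, be a time-homogeneous Markov chain on $\mathcal Z\times\{1,\dots,h\}$ with kernel $P$. Let $Y_t\in\mathcal Y$ be memoryless observations of $X_t$. The spaces $\mathcal Z$ and $\mathcal Y$ are standard Borel. We call $Z_t$ the *label* and $H_t$ the *regime*. Write $\mathcal M_h$ for the class of all such models, with arbitrary initial distribution, transition kernel and observation kernel.

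From $\{(Z_t,Y_t)\}_{t=0}^T$ and $\{Y_t\}_{t=T+1}^{T+T_1}$, we want a set $\mathcal C\subseteq\mathcal Z^{T_1}$ such that, for a given $\alpha\in(0,1)$,
$$\mathbb P\{(Z_{T+1},\dots,Z_{T+T_1})\in\mathcal C\}\ge1-\alpha\quad\text{for every model in }\mathcal M_h. \tag{1}$$
The probability includes any internal randomization. We call such a procedure *valid*. When can a valid procedure return small sets?

**Currently available solutions and their limitations:** For $h=1$ and finite spaces, Nettasinghe et al. (2023) obtain (1) by permuting the blocks between visits to a fixed state. This is informative only if the relevant state has been visited before. Guarantees for split conformal prediction avoid that requirement, but they lose an amount of coverage that depends on unknown mixing coefficients (Oliveira et al., 2024; Zheng & Proutiere, 2024; Barber & Pananjady, 2025). Estimating the mixing time of a chain with $k$ states takes at least order $k$ observations in the worst case (Hsu et al., 2019). To our knowledge, no existing method gives both (1) and small sets when most states have never been seen.

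**Main contributions:** We show that a path need not return often to any particular state. It suffices that it intersects itself often enough, anywhere.

1. We prove a loop inequality for all homogeneous Markov chains: on average, the lengths of observed loops are almost periods of the law of the future (Theorem 3.1).
2. We construct a valid wrapper around any given predictor. For fixed $h$, a fixed window, $k$ labels and bounded mixing time, it accepts accurate predictors once $T\gtrsim k^{h/(h+1)}\log^2k$. The predictor's error rate must be below $\alpha$ by only $\tilde O(T^{-1/2})$, a margin that does not depend on $k$ (Theorem 3.3).
3. For $h=1$ we give a second valid wrapper that needs neither mixing nor recurrence. With $M$ loops, it accepts predictors whose error rate from every state is below $\alpha$ by $\tilde O(M^{-1/4})$ (Theorem 3.4).
4. We show that the exponents $h/(h+1)$, $1/2$ and $1/4$ cannot be improved, and that block permutation methods need order $k$ observations for one-step prediction (Theorem 3.5).

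Here $\tilde O$ hides powers of $\log T$.

**Motivation:** Queueing networks, systems with many components and histories of discrete events have far more states than any calibration sequence can visit. They may also be started far from equilibrium. With $10^{12}$ states, $k$ and $\sqrt k$ differ by a factor of a million. It is therefore useful to know whether recurrence is required by the problem or only by the permutation method.

## 2 Preliminaries and Related Work

For measures of equal mass, $\|\nu-\nu'\|=\sup_F|\nu(F)-\nu'(F)|$. We write $|\cdot|_1$ for the $\ell^1$ norm and $\mathbb P_x$ for the law of the model started at $X_0=x$. Logarithms are natural unless a base is shown.

### 2.1 Conformal Prediction with Exchangeable Blocks

Classical conformal prediction ranks a test score among exchangeable scores (Vovk et al., 2005). A Markov chain is not exchangeable, but its likelihood depends only on the initial state and the transition counts. Diaconis & Freedman (1980) showed that this symmetry characterizes mixtures of Markov chains among recurrent processes.

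An *$i$-block* runs from one visit to state $i$ until just before the next. Permuting such blocks preserves the likelihood. Nettasinghe et al. (2023) apply these permutations to the chain of state–observation pairs, and Basarkar et al. (2026) use their method for conflict forecasting. A permutation test is valid conditionally on every invariant of its permutation group. Theorem 3.5(b) shows that this conditioning is costly when the state space is large.

### 2.2 Other Guarantees for Dependent Data and Related Ideas

Chernozhukov et al. (2018), Oliveira et al. (2024) and Barber & Pananjady (2025) bound the loss of coverage under weak dependence. Zheng & Proutiere (2024) do so for geometrically ergodic chains with nonstationary starts. Dai et al. (2026) adapt distributional conformal prediction to Markov processes. In our results, mixing is never used to prove coverage. Adaptive conformal inference (Gibbs & Candès, 2021) needs no assumptions, but it controls the error frequency over time. The guarantee (1) concerns one prescribed time.

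The closest statistical precedent is due to Lee & Barber (2021). For IID regression data, they found that distribution-free inference for the conditional mean changes character when the sample size reaches the square root of the effective support size. Our Theorem 3.5(a) is a no-collision argument of the same kind. The upper bounds need a different mechanism.

Our loop inequality is a quantitative, pathwise relative of the zero–two laws (Ornstein & Sucheston, 1970; Derriennic, 1976). Its proof bounds total variation by entropy increments, an idea used for random walks by Kaimanovich & Vershik (1983) and Benjamini et al. (2015). Norris et al. (2017) bound, in terms of the number of states, how precisely a chain can time a first visit. Peres et al. (2017) relate intersections of two independent reversible chains to mixing. Our bounds use only one observed path and do not require reversibility.

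The last stage of our algorithm combines two standard devices: the CUSUM recursion (Page, 1954) and the random-length conversion of an online method to a batch method (Helmbold & Warmuth, 1995). The new part is a test, based on the data, that justifies this conversion without stationarity.

## 3 Quantifying the Uncertainty in Hidden Markov Models via Loops

The obstacle to (1) is that a Markov chain can keep time. It can follow a path of distinct states, behave well until time $T$, and then do anything. We first show that loops prevent this. We then turn that fact into a prediction algorithm.

### 3.1 Loops and Almost Periods of a Markov Chain

A *loop* is a pair of times $a<b$ with $X_a=X_b$. Set $b_0=0$ and
$$b_j=\min\{t>b_{j-1}:X_t\in\{X_{b_{j-1}},\dots,X_{t-1}\}\},$$
with $\min\emptyset=\infty$. Let $a_j\in[b_{j-1},b_j)$ be the time with $X_{a_j}=X_{b_j}$, and let $\ell_j=b_j-a_j$. By induction, $b_M\le n$ whenever $[0,n]$ contains $M$ loops that overlap at most in their endpoints. Unlike $i$-blocks, these loops may all be based at different states.

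**Theorem 3.1 (loop inequality).** *For every time-homogeneous Markov chain on a standard Borel space, every initial distribution and every $n\ge1$,*
$$\mathbb E\sum_{j\ge1:\ b_j\le n}\big\|P^{n}(X_{b_j},\cdot)-P^{n+\ell_j}(X_{b_j},\cdot)\big\|^2\le31\,(1+\log(n+1)).$$

The right side does not depend on the number of loops. When there are many more than $\log n$ loops, shifting time by the length of a typical one barely changes the law of the future.

The proof is in Appendix B, and its idea is simple. Stop the chain at a random time and reveal the final state. An observer now watches the path and tries to guess the stopping time. Each loop translates the observer's posterior by the length of that loop. There are only about $\log n$ nats to learn, so most of these translations must be nearly invisible.

### 3.2 Prediction for a Hidden Markov Model with Unknown Parameters

From now on, $T\ge3$ and $n=\lfloor T/3\rfloor$. Fix a measurable *base predictor* $\Gamma$. It takes $T_0\ge0$ labelled pairs and the next $T_1$ observations, and proposes a subset of $\mathcal Z^{T_1}$. Put $R=T_0+T_1$. Let $\mathrm{err}_t$ indicate that $\Gamma$ misses the true labels when applied to the times $t+1,\dots,t+R$. Its set for the test data is denoted by $\Gamma_T$, and the corresponding error is $\mathrm{err}_{T-T_0}$.

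A *lag rule* reads $Z_0,\dots,Z_n$ and an independent random seed. It either fails or returns an integer $D\ge R$. Let $\mathcal F_n$ be generated by $X_0,\dots,X_n$ and the seed. The rule is *$\eta$-sound* if, for every model in $\mathcal M_h$, there are disjoint events $A_d\in\mathcal F_n$ with
$$\sum_{d\ge R}\Big(\mathbb P(D=d,\ A_d^c)+\big\|\mathbb P(A_d,X_{2n}\in\cdot)-\mathbb P(A_d,X_{2n+d}\in\cdot)\big\|\Big)\le\eta. \tag{2}$$
The events $A_d$ need not be observable. Informally, the returned lag is an almost period of the law of the full state.

> **Algorithm 1: Audited Prediction for Hidden Markov Models**
>
> **Input:** calibration data, test observations, level $\alpha$, predictor $\Gamma$, and an $\eta$-sound lag rule.
>
> Set $\alpha'=\alpha-2\sqrt\eta$, $B=\eta^{-1/2}$ and $m=\lceil1/\eta\rceil$.
>
> **Step 1:** Run the lag rule. If it fails, if $mD>n$, or if $\alpha'\le0$, return $\mathcal Z^{T_1}$.
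>
> **Step 2:** Draw $U$ uniformly from $\{0,\dots,m-1\}$, independently of everything else. Set $t_i=T-T_0-(U-i)D$.
>
> **Step 3:** Set $Q_0=0$. For $i=0,\dots,U-1$, compute
> $$Q_{i+1}=\max\{0,\ Q_i+\mathrm{err}_{t_i}\mathbf 1(Q_i\le B-1)-\alpha'\}.$$
>
> **Step 4:** Return $\mathcal C=\Gamma_T$ if $Q_U\le B-1$, and $\mathcal C=\mathcal Z^{T_1}$ otherwise.

Because $D\ge R$, Step 3 uses only calibration data. It records the excess errors of $\Gamma$ at earlier times that the lag rule has matched to the test time.

**Lemma 3.2.** *Run Algorithm 1 with an $\eta$-sound lag rule.*

*(a) It satisfies (1) for every $\Gamma$.*

*(b) Suppose $\sup_x\mathbb P_x(\mathrm{err}_g=1)\le\alpha-3(g+1)\sqrt\eta\log T$ for some integer $g\ge0$. Then*
$$\mathbb P(\mathcal C\ne\Gamma_T)\le\mathbb P(\text{the rule fails or }mD>n)+T^{-3}.$$

The proof is in Appendix C. We use two lag rules.

**The collision rule (any $h$).** Cut the first part of the path into order $\log T$ epochs with independent geometric lengths. An epoch *refutes* a frequency $\theta$ if it contains $h+1$ times $t$ with the same label whose phases $e^{\mathrm i\theta t}$ are pairwise at distance at least $1/(2h)$. Two of these times must also share their regime, so they form a loop that is out of phase with $\theta$. The rule succeeds if every frequency on a prescribed grid is refuted by enough epochs. Appendix A gives the constants. They yield $\eta=O_h(R\log T/T)$.

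**The loop rule ($h=1$, with an integer parameter $M\ge1$).** Draw $J$ uniformly from $\{1,\dots,M\}$. Fail if $b_J>n$, and otherwise return $D=R\ell_J$. Use $\eta=8R\sqrt{\log T/M}$.

### 3.3 Theoretical Analysis of Algorithm 1

For a distribution $\mu$ on $\mathcal Z$, define the *birthday number*
$$\Lambda_h(\mu)=\Big(\sum_z\mu(\{z\})^{h+1}\Big)^{-1/(h+1)}.$$
If $|\mathcal Z|=k$, then $\Lambda_h(\mu)\le k^{h/(h+1)}$, with equality for the uniform distribution. For a chain with stationary law $\varpi$, let $t_{\rm mix}$ be the least $t\ge1$ with $\sup_x\|P^t(x,\cdot)-\varpi\|\le1/4$.

**Theorem 3.3 (validity, and acceptance above the birthday threshold).** *Algorithm 1 with the collision rule satisfies (1) for every $\Gamma$ and every $T\ge3$.*

*Moreover, there is a constant $C_h$, depending only on $h$, with the following property. Suppose the chain has finite mixing time. Let $\mu$ be the stationary law of the label, and let $\bar e$ be the stationary error rate of $\Gamma$. If*
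$$T\ge C_h\,t_{\rm mix}\,\Lambda_h(\mu)\log^2T\qquad\text{and}\qquad\bar e\le\alpha-C_h\,t_{\rm mix}\sqrt{\frac{R\log^5T}{T}}, \tag{3}$$
*then $\mathbb P(\mathcal C=\Gamma_T)\ge1-1/T$ for every initial distribution.*

The algorithm is not given $k$, $\mu$ or $t_{\rm mix}$. The proof, in Appendix D, conditions on the states at the ends of the epochs. The epoch lengths are then independent. Refutations of $\theta$ show that their characteristic functions at $\theta$ have a very small product. The total elapsed time is therefore smoothly distributed, and the chain cannot single out the test time.

**Theorem 3.4 (validity, and acceptance without mixing or recurrence).** *Let $h=1$. For every $M\ge1$, every $\Gamma$ and every $T\ge3$, Algorithm 1 with the loop rule satisfies (1). Suppose that, for some integer $g\ge0$,*
$$\sup_x\mathbb P_x(\mathrm{err}_g=1)\le\alpha-9(g+1)\sqrt R\,(\log T)^{5/4}M^{-1/4}.$$
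*Then*
$$\mathbb P(\mathcal C\ne\Gamma_T)\le\mathbb P(b_M>n)+8R\sqrt{\log T/M}+T^{-3}.$$

The proof is in Appendix E. The next theorem, proved in Appendix F, gives the matching limits. It is not restricted to wrappers.

**Theorem 3.5 (lower bounds).** *Let $T_0=0$ and $T_1=1$.*

*(a) Let $|\mathcal Z|=k$, and let the labels be IID with law $\mu$, where $T+1\le\Lambda_h(\mu)$. For any observation kernel, every procedure valid on $\mathcal M_h$ satisfies*
$$\mathbb E|\mathcal C|\ge(1-\alpha)(k-T-1)\Big[1-\Big(\frac{T+1}{\Lambda_h(\mu)}\Big)^{h+1}\Big].$$

*(b) Let $h=1$, let the labels be IID uniform on $k$ values, and let $\mathcal Y$ be finite with all observation probabilities positive. Suppose a procedure has coverage at least $1-\alpha$ conditionally on $Z_0$ and the multiset $\{(Z_{t-1},Z_t,Y_t)\}_{t=1}^{T+1}$. Then $\mathbb E|\mathcal C|\ge(1-\alpha)(k-T-1)$.*

*(c) There is $c=c(\alpha)>0$ such that the following holds for all sufficiently large $T$. There are an IID model with two labels, a number $\epsilon\ge c/\sqrt{T\log T}$, and a predictor with $\mathbb P_x(\mathrm{err}_0=1)=\alpha-\epsilon$ for all $x$, for which every procedure valid on $\mathcal M_1$ has $\mathbb P(\mathcal C\not\subseteq\Gamma_T)\ge\epsilon/15$.*

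*(d) For all sufficiently large $M$ and all $T\ge96M$, the conclusion of (c) holds with $\epsilon\ge cM^{-1/4}/\sqrt{\log M}$ when the IID model is replaced by a suitable countable model in $\mathcal M_1$ with $\mathbb P(b_M>n)\le2e^{-M/4}$.*

By (a), a valid method far below the birthday threshold does essentially no better than including each label with probability $1-\alpha$. Part (b) applies to block permutation tests, since block permutations preserve the stated multiset. Parts (c) and (d) show that the margin and the rejection probability cannot both be smaller than $T^{-1/2}$, respectively $M^{-1/4}$, by more than logarithmic factors.

### 3.4 Practical Considerations and Alternative Implementations

**Training and tuning:** The predictor $\Gamma$ and the parameter $M$ may be chosen from an earlier segment of the same path. Given that segment, the remainder is again a model in $\mathcal M_h$. In particular, $\Gamma$ may be a split conformal predictor. By averaging, (1) also holds for mixtures of models.

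**Continuous labels:** Exact repeats can be replaced by near repeats under a smoothness assumption. Fix $\kappa\in(0,1]$ and a countable measurable partition of $\mathcal Z$. Consider the models satisfying
$$\|P((z,j),\cdot)-P((z',j),\cdot)\|\le1-\kappa\quad\text{for every }j\text{ and all }z,z'\text{ in the same cell}. \tag{4}$$
Theorem 3.3 holds on this subclass if the rule compares cells instead of labels, $\mu$ is the stationary law of the cell, and the constant may depend on $\kappa$. Appendix D is written in this generality.

**Computational cost:** The loop rule takes one pass through the labels, and the audit evaluates $\Gamma$ at most $m$ times. The collision rule takes polynomial time for fixed $h$. Neither rule enumerates candidate label sequences.

## 4 Examples

### 4.1 A Large Finite State Space

Let the labels be IID uniform on $k\ge2$ values. Let $Y_t=Z_t$ with probability $1-\alpha/2$, and let $Y_t$ be uniform otherwise. The predictor $\Gamma_T=\{Y_{T+1}\}$ has error rate below $\alpha/2$. Theorems 3.3 and 3.5 give the following comparison, where $C$ depends on $h$ and $\alpha$.

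| Method | Calibration length | Prediction set |
|---|---|---|
| Any method valid on $\mathcal M_h$ | $T=o(k^{h/(h+1)})$ | mean size at least $(1-\alpha-o(1))k$ |
| Block permutations, $h=1$ | $T=o(k)$ | mean size at least $(1-\alpha-o(1))k$ |
| Algorithm 1, collision rule | $T\ge Ck^{h/(h+1)}\log^2k$ | one label, with probability at least $1-1/T$ |

### 4.2 Transient Chains and Continuous State Spaces

Consider simple random walk on a graph whose degrees are at most $\Delta$. Each pair of steps returns to its starting point with conditional probability at least $1/\Delta$. For $M=\lfloor n/(8\Delta)\rfloor\ge1$, Chernoff's bound gives $\mathbb P(b_M>n)\le e^{-M/4}$. Theorem 3.4 therefore applies with a vanishing margin to walks on $\mathbb Z^3$ and on regular trees of degree at least three, although each state is visited only finitely often.

Likewise, a Metropolis chain that rejects with probability at least $\rho$ from every state makes loops of length one. The same bound holds with $M=\lfloor\rho n/2\rfloor$, on any standard Borel state space. In both examples, coverage is retained if the assumed structure is wrong, provided the data follow a model in $\mathcal M_1$.

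## 5 Discussion and Conclusion

Finite-sample prediction for Markov data does not require recurrence to a fixed state. It requires evidence that the chain cannot keep time, and loops supply that evidence. For fixed $h$ and rapidly mixing chains with $k$ labels, enough evidence appears after about $k^{h/(h+1)}$ steps, and in general it cannot appear earlier.

The results have several limitations. Coverage is marginal and relies on time homogeneity. The wrapper certifies a given predictor, and learning a good predictor may take more data. A bound on $h$ must be supplied, although the proof of Theorem 3.5(a) shows that some bound is necessary. The constants are large and grow rapidly with $h$, and we report no experiments. Finally, we have not determined the optimal logarithmic factors or the optimal dependence on the mixing time.

## Appendix A. The Collision Rule

Take $\kappa=1$, except in the extension (4). Define
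$$d_0=(4h)!,\qquad p_h=\tfrac18(2h+2)^{-(h+1)},\qquad N=2d_0n,$$
$$K=\Big\lceil\frac{2000h^2\log N}{\kappa p_h}\Big\rceil,\qquad L=\frac n{2K},\qquad\delta=\frac{26hd_0}L,\qquad\eta=2R\delta.$$
The frequencies to be tested are
$$\Theta=\{\theta=2\pi l/N:\ 0\le l<N,\ \operatorname{dist}(d_0\theta,2\pi\mathbb Z)\ge\delta\}.$$

> **Algorithm 2: Collision Subroutine for Algorithm 1**
>
> **Step 1:** If $\delta>1/8$, fail.
>
> **Step 2:** Draw independent geometric variables $\tau_1,\dots,\tau_K$ on $\{1,2,\dots\}$ with mean $L$. Put $s_j=\tau_1+\dots+\tau_j$ and $s_0=0$. Epoch $j$ consists of the times $s_{j-1}\le t<s_j$. If $s_K>n$, fail.
>
> **Step 3:** If every $\theta\in\Theta$ is refuted by at least $p_hK$ epochs, return $D=Rd_0$. Otherwise fail.

When $\delta\le1/8$, we have $L>1$, and Chernoff's bound gives
$$\mathbb P(s_K>n)=\mathbb P\{\mathrm{Bin}(n,2K/n)<K\}\le e^{-K/4}\le N^{-500}. \tag{5}$$

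## Appendix B. Proof of Theorem 3.1 (Loop Inequality)

**The posterior of the stopping time.** Let $\tau$ be independent of the chain, with $\mathbb P(\tau=s)=(1-\beta)\beta^{s-1}$ for $s\ge1$. Put $W=X_\tau$. Let $J_x$ be the law of $(\tau,W)$ under $\mathbb P_x$. Fix a jointly measurable version $\pi_{x,y}$ of the conditional law of $\tau$ given $W=y$ under $\mathbb P_x$. Let $S$ translate a measure one unit to the right in its time coordinate.

Let $\mathcal G_t^0$ be generated by $(X_{s\wedge\tau})_{s\le t}$ and $\tau\wedge(t+1)$, and let $\mathcal G_t=\mathcal G_t^0\vee\sigma(W)$. The Markov property and the memorylessness of $\tau$ give the following *restart property*. If $b$ is a stopping time of the chain, then, given the path up to $b$ and the event $\{b<\tau\}$, the pair $(\tau-b,W)$ has law $J_{X_b}$.

Consequently, the martingale $\Pi_t=\mathbb P(\tau\in\cdot\mid\mathcal G_t)$ satisfies
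$$\Pi_t=S^t\pi_{X_t,W}\ \text{ if }t<\tau,\qquad\Pi_t=\text{point mass at }\tau\ \text{ if }t\ge\tau. \tag{6}$$

For the rest of this appendix, take $\beta=3^{-1/n}$. Then $\mathbb E\tau\le n+1$, and the Shannon entropy satisfies $\operatorname{Ent}(\tau)\le1+\log\mathbb E\tau\le1+\log(n+1)$.

**The posterior moves little.** Put $\sigma_j=b_j\wedge\tau$ and $\xi_j=\|\Pi_{\sigma_j}-\Pi_{\sigma_{j-1}}\|$. The $\sigma_j$ are finite stopping times for $(\mathcal G_t)$. Pinsker's inequality gives
$$2\,\mathbb E\xi_j^2\le\mathbb E\,\mathrm{KL}(\Pi_{\sigma_j}\,\|\,\Pi_{\sigma_{j-1}})=\operatorname{Ent}(\tau\mid\mathcal G_{\sigma_{j-1}})-\operatorname{Ent}(\tau\mid\mathcal G_{\sigma_j}).$$
Hence $\sum_j\mathbb E\xi_j^2\le\operatorname{Ent}(\tau)/2$.

The norm of a martingale is a submartingale. By Doob's $L^2$ inequality, the variable
$$\xi_j^*=\max_{\sigma_{j-1}\le t\le\sigma_j}\|\Pi_t-\Pi_{\sigma_{j-1}}\|$$
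satisfies $\mathbb E(\xi_j^*)^2\le4\,\mathbb E\xi_j^2$. Thus $\mathbb E(\xi_j+\xi_j^*)^2\le9\,\mathbb E\xi_j^2$.

**Loops translate the posterior.** On $\{b_j<\tau\}$, equation (6) and $X_{a_j}=X_{b_j}$ imply
$$\|\pi_{X_{b_j},W}-S^{\ell_j}\pi_{X_{b_j},W}\|=\|\Pi_{a_j}-\Pi_{b_j}\|\le\xi_j+\xi_j^*.$$
Condition on the path up to $b_j$ and on $\{b_j<\tau\}$. By the restart property, the conditional mean of the left side is $\|J_{X_{b_j}}-S^{\ell_j}J_{X_{b_j}}\|$. Given a path with $b_j\le n$, the event $\{b_j<\tau\}$ has probability $\beta^{b_j}\ge1/3$. Jensen's inequality now yields
$$\mathbb E\sum_{j:\,b_j\le n}\|J_{X_{b_j}}-S^{\ell_j}J_{X_{b_j}}\|^2\le\tfrac{27}2\operatorname{Ent}(\tau). \tag{7}$$

**Passing to a fixed time.** Fix $x$, $\ell$ and a measurable set $F$. The function $(s,y)\mapsto\mathbf 1(s\le n+\ell)P^{n+\ell-s}(y,F)$ takes values in $[0,1]$. Its integral under $J_x$ is $(1-\beta^{n+\ell})P^{n+\ell}(x,F)$. Its integral under $S^\ell J_x$ is $(1-\beta^n)P^n(x,F)$. Therefore
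$$\tfrac23\big(P^{n+\ell}(x,F)-P^n(x,F)\big)\le\|J_x-S^\ell J_x\|.$$
Take the supremum over $F$ and apply (7). The resulting constant is $(9/4)(27/2)<31$. ∎

## Appendix C. Proof of Lemma 3.2

**(a)** We may assume $\alpha'>0$, so that $B>2$. Fix $d\ge R$ with $md\le n$. Run Steps 2 and 3 with lag $d$, whatever the value of $D$, and extend the recursion to $i=U$. Then $0\le Q_i\le B$ for all $i$, and $t_0\ge T-md\ge2n$. We always have
$$0\le\mathrm{err}_{t_U}\mathbf 1(Q_U\le B-1)\le\alpha'+Q_{U+1}-Q_U. \tag{8}$$
On $\{D=d\}$, the middle expression is the indicator that the algorithm fails to cover.

Let $q_i(x)\in[0,B]$ be the mean of $Q_i$ under $\mathbb P_x$ when the recursion is fed $\mathrm{err}_0,\mathrm{err}_d,\mathrm{err}_{2d},\dots$. Let $\nu_u=\mathbb P(A_d,X_{T-T_0-ud}\in\cdot)$, and let $\eta_d$ be the total variation term in (2). Markov kernels contract total variation, so $\|\nu_{u-1}-\nu_u\|\le\eta_d$ for $1\le u<m$. The Markov property and summation by parts give
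$$\begin{aligned}\mathbb E[\mathbf 1_{A_d}(Q_{U+1}-Q_U)]&=\frac1m\sum_{u=0}^{m-1}\nu_u(q_{u+1}-q_u)\\&=\frac1m\Big[\nu_{m-1}(q_m)+\sum_{u=1}^{m-1}(\nu_{u-1}-\nu_u)(q_u)\Big]\\&\le\frac Bm\,\mathbb P(A_d)+B\eta_d.\end{aligned}$$
Combine this with (8), add $\mathbb P(D=d,A_d^c)$, and sum over $d$. The events $A_d$ are disjoint and $B\ge1$. The miscoverage probability is therefore at most $\alpha'+B/m+B\eta\le\alpha$.

**(b)** Put $\epsilon=(g+1)\sqrt\eta\log T$. The hypothesis forces $3\epsilon\le\alpha$. Hence $\alpha'>0$, $B\ge3$ and $g\le m$. It also gives $\sup_x\mathbb P_x(\mathrm{err}_g=1)\le\alpha'-\epsilon$.

Condition on $\mathcal F_n$ and $U$, and suppose $mD\le n$. Then $t_i-g\ge n$. Given the history up to time $t_i-g$, the mean of $\mathrm{err}_{t_i}$ is at most $\alpha'-\epsilon$. That history determines every $\mathrm{err}_{t_{i'}}$ with $i'\le i-g-1$, because $D\ge R$.

By Hoeffding's lemma, the conditional mean of $\exp\{8\epsilon(\mathrm{err}_{t_i}-\alpha')\}$ is at most $1$. Split $\Sigma_j=\sum_{i=j}^{U-1}(\mathrm{err}_{t_i}-\alpha')$ according to the residue of $i$ modulo $g+1$. Apply the preceding bound successively within each residue class, and then use convexity of the exponential. This gives
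$$\mathbb E\exp\{8\epsilon\Sigma_j/(g+1)\}\le1.$$
The recursion implies $Q_U\le\max_{0\le j\le U}\Sigma_j$. The conditional probability that $Q_U>B-1$ is therefore at most
$$m\exp\{-8\epsilon(B-1)/(g+1)\}\le mT^{-4}\le T^{-3}.\qquad∎$$

## Appendix D. Proof of Theorem 3.3 (Birthday Threshold)

Call two states $x,x'$ *close* if $\|P(x,\cdot)-P(x',\cdot)\|\le1-\kappa$. Among any $h+1$ states with the same label, two are equal and hence close with $\kappa=1$. Under (4), two of any $h+1$ states with labels in the same cell are close. This is the only structural property used in the proof of soundness.

### D.1 A Single Epoch

Use the notation of Appendix B, now with $\mathbb E\tau=L$. Define
$$\varphi_\theta(x,y)=\sum_s\pi_{x,y}(s)e^{\mathrm i\theta s},\qquad v_\theta(x)=\mathbb E_x|e^{\mathrm i\theta\tau}-\varphi_\theta(x,W)|^2=1-\mathbb E_x|\varphi_\theta(x,W)|^2.$$

**Lemma D.1.** *Let $\zeta>0$. Let $b$ be the first time for which there is $a<b$ such that $X_a$ and $X_b$ are close and $|e^{\mathrm i\theta(b-a)}-1|\ge\zeta$. Then*
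$$\mathbb P_x(b<\tau)\le\frac{40\,v_\theta(x)}{\kappa\zeta^2}.$$

*Proof.* Put $\Phi_\infty=e^{\mathrm i\theta\tau}$ and $\Phi_t=\mathbb E_x[\Phi_\infty\mid\mathcal G_t]$. By (6), $\Phi_t=e^{\mathrm i\theta t}\varphi_\theta(X_t,W)$ for $t<\tau$, and $\Phi_t=\Phi_\infty$ afterwards. Doob's maximal inequality shows that the event
$$E=\{\max_t|\Phi_t-\Phi_0|\ge\zeta/4\}$$
has probability at most $16v_\theta(x)/\zeta^2$.

The process
$$v_\theta(X_t)\mathbf 1(t<\tau)=\mathbb E_x\big[|\Phi_\infty-\Phi_t|^2\mid\mathcal G_t^0\big]$$
is a nonnegative supermartingale, since conditioning on more information reduces variance on average. The probability that it ever exceeds $\kappa\zeta^2/8$ is at most $8v_\theta(x)/(\kappa\zeta^2)$.

Choose the smallest admissible $a$. It remains to bound the probability of
$$E'=\{b<\tau,\ v_\theta(X_a)\le\kappa\zeta^2/8\}.$$
On $E'$, consider the set
$$F=\{(s,y):|e^{\mathrm i\theta s}-\varphi_\theta(X_a,y)|\le\zeta/2\}.$$
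Markov's inequality gives $J_{X_a}(F)\ge1-\kappa/2$. Since $\tau\ge1$, closeness gives $\|J_{X_a}-J_{X_b}\|\le1-\kappa$. Hence $J_{X_b}(F)\ge\kappa/2$.

By the restart property, given $E'$, the event $(\tau-b,W)\in F$ has probability at least $\kappa/2$. On that event,
$$|\Phi_\infty e^{-\mathrm i\theta(b-a)}-\Phi_a|\le\zeta/2.$$
Since $|\Phi_\infty|=1$, it follows that $|\Phi_\infty-\Phi_a|\ge\zeta/2$, so $E$ occurs. Thus $\mathbb P_x(E')\le32v_\theta(x)/(\kappa\zeta^2)$. Adding the two bounds proves the lemma. ∎

### D.2 Soundness of the Collision Rule

If $\delta>1/8$, the rule always fails, and (2) holds with all $A_d$ empty. Assume $\delta\le1/8$. Define the epochs on the infinite path, whether or not $s_K\le n$.

**Refutations force small Fourier coefficients.** Fix $\theta\in\Theta$. Let $I_j$ indicate that epoch $j$ refutes $\theta$. Put $v_j=v_\theta(X_{s_{j-1}})$, $\varphi_j=\varphi_\theta(X_{s_{j-1}},X_{s_j})$ and $c_1=320h^2/\kappa$.

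Apply Lemma D.1 with $\zeta=1/(2h)$. Conditionally on the path and the epoch lengths up to $s_{j-1}$,
$$\mathbb E\,e^{I_j}\le1+2\,\mathbb P(I_j=1)\le e^{c_1v_j},\qquad\mathbb E|\varphi_j|^2=1-v_j\le e^{-v_j}.$$
Thus $\exp\{\sum_j(I_j-c_1v_j)\}$ and $\prod_j|\varphi_j|^2e^{v_j}$ both have mean at most $1$. Outside an event of probability at most $2N^{-3}$, both are at most $N^3$. In that case, $\sum_jI_j\ge p_hK$ implies
$$\sum_jv_j\ge\frac{p_hK-3\log N}{c_1}\ge6\log N,$$
and hence $\prod_j|\varphi_j|^2\le N^{-3}$.

Let $G$ be the event that this last inequality holds for every $\theta\in\Theta$. It is determined by the *skeleton* $(X_{s_0},\dots,X_{s_K})$. Put $A=G\cap\{s_K\le n\}$, which belongs to $\mathcal F_n$. A union bound gives
$$\mathbb P(\text{the rule succeeds},\ A^c)\le2N^{-2}. \tag{9}$$

**Small Fourier coefficients force smoothness.** Given the skeleton, the $\tau_j$ are independent with laws $\pi_{X_{s_{j-1}},X_{s_j}}$. Let $\omega$ be the conditional law of $s_K$, and let $\bar\omega$ be its reduction modulo $N$. Its Fourier coefficient at $\theta$ is $\prod_j\varphi_j$.

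Write $\bar\omega=f+f_\Theta$, where $f_\Theta$ collects the frequencies in $\Theta$. On $G$, Cauchy–Schwarz and Parseval's identity give $|f_\Theta|_1\le(N\cdot N^{-3})^{1/2}=1/N$. Hence $|f|_1\le1+1/N$.

Fix a residue $s$ modulo $d_0$. The sequence $u\mapsto f(s+ud_0)$ is the restriction to the integers of a trigonometric polynomial $F$ with period $2n$ and frequencies in $(-\delta,\delta)$. Bernstein's inequality in $L^1$ (Zygmund, 2002, Chapter X) states that such a polynomial satisfies $\int|F'|\le\delta\int|F|$, with integrals over one period. Also,
$$\int|F|\le\sum_{u=0}^{2n-1}|F(u)|+\int|F'|.$$
Therefore
$$\sum_{u=0}^{2n-1}|F(u+1)-F(u)|\le\int|F'|\le\frac\delta{1-\delta}\sum_{u=0}^{2n-1}|F(u)|.$$
Summing over residues gives $|f-S^{d_0}f|_1\le2\delta$. Consequently, on $G$,
$$\|\bar\omega-S^{d_0}\bar\omega\|\le\delta+1/N. \tag{10}$$

**Smoothness of the elapsed time transfers to the state.** Let $\omega'$ be the restriction of $\omega$ to $[0,n]$. Since $n+d_0<N$, reduction modulo $N$ is injective on the union of the supports of $\omega'$ and $S^{d_0}\omega'$. Thus
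$$\|\omega'-S^{d_0}\omega'\|\le\|\bar\omega-S^{d_0}\bar\omega\|+\omega((n,\infty)).$$
For $t\ge n$, the Markov property at $s_K$ gives
$$\mathbb P(A,X_t\in\cdot)=\mathbb E\Big[\mathbf 1_G\sum_s\omega'(s)P^{t-s}(X_{s_K},\cdot)\Big].$$
The expression for $t=2n$ is the expression for $t=2n+d_0$ with $\omega'$ replaced by $S^{d_0}\omega'$. By (5) and (10), these two measures are at distance at most $\delta+2/N$.

By contraction and the triangle inequality, a shift by $Rd_0$ costs at most $R$ times as much. Take $A_{Rd_0}=A$ and all other $A_d$ empty. With (9), the left side of (2) is at most
$$2N^{-2}+R(\delta+2/N)\le2R\delta=\eta,$$
because $\delta\ge4/N$. Lemma 3.2(a) now proves validity.

### D.3 Success above the Threshold

Assume (3). Write $\Lambda=\Lambda_h(\mu)$, $q=\lceil\Lambda\rceil$ and $\gamma=t_{\rm mix}\lceil3\log_2T\rceil$. The standard bound $\sup_x\|P^{jt_{\rm mix}}(x,\cdot)-\varpi\|\le2^{-j}$ gives
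$$\sup_x\|P^s(x,\cdot)-\varpi\|\le T^{-3}\quad\text{for }s\ge\gamma. \tag{11}$$
Since $K=O_{h,\kappa}(\log T)$, a sufficiently large constant in (3) ensures that
$$\delta\le1/8,\qquad(h+1)q\gamma\le L/4,\qquad T^{-2}\le4p_h.$$
Fix $\theta\in\Theta$. We show that an epoch refutes $\theta$ with probability at least $2p_h$, whatever its initial state.

**Separating the phases.** By Dirichlet's approximation theorem, there is an integer $1\le r\le4h$ with
$$\phi=\operatorname{dist}(r\theta,2\pi\mathbb Z)<\pi/(2h).$$
Since $r$ divides $d_0$, the definition of $\Theta$ implies $\phi\ge r\delta/d_0$. Put $w=r\lceil\pi/(2h\phi)\rceil$. Then $w\le\pi d_0/(h\delta)$, so $h(h+1)w\le L/4$.

Up to sign and modulo $2\pi$, the angle $\theta w$ lies in $[\pi/(2h),\pi/h)$. The $h+1$ points $e^{\mathrm i\theta o}$, for $o\in O=\{0,w,\dots,hw\}$, are therefore pairwise at distance at least $1/h$.

For an offset vector $\mathbf o\in O^{h+1}$, consider the times
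$$t_{j,l}(\mathbf o)=j(q\gamma+hw)+l\gamma+o_j,\qquad0\le j\le h,\quad1\le l\le q,$$
measured from the start of the epoch. They lie in $[\gamma,L/2]$ and are at least $\gamma$ apart.

A *selection* $(l_0,\dots,l_h)$ chooses one time in each row $j$. Say that $\mathbf o$ *separates* the selection if the phases of the chosen times are pairwise at distance at least $1/(2h)$. Every selection is separated by some $\mathbf o$. To see this, choose the offsets one at a time. Each earlier point excludes at most one of the $h+1$ options, and there are at most $h$ earlier points.

**Finding a collision.** Fill an $(h+1)\times q$ array with IID labels from $\mu$. Let $\mathcal N$ count the selections whose labels are all equal. With $\lambda=q/\Lambda\ge1$, we have $\mathbb E\mathcal N=\lambda^{h+1}$.

Disjoint selections are independent. Two selections that share exactly $j\ge1$ entries are both constant with probability
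$$\sum_z\mu(\{z\})^{2h+2-j}\le\Lambda^{-(2h+2-j)},$$
by monotonicity of $\ell^p$ norms. Hence
$$\mathbb E\mathcal N^2\le\sum_{j=0}^{h+1}\binom{h+1}j\lambda^{2h+2-j}\le2^{h+1}(\mathbb E\mathcal N)^2,$$
and $\mathbb P(\mathcal N>0)\ge2^{-(h+1)}$.

There are $(h+1)^{h+1}$ offset vectors. For at least one fixed $\mathbf o$, the array therefore contains a constant selection separated by $\mathbf o$ with probability at least $(2h+2)^{-(h+1)}=8p_h$.

By (11), the labels at the times $t_{j,l}(\mathbf o)$ are within $(h+1)qT^{-3}\le T^{-2}$ of an IID array in total variation. Independently, the epoch is longer than $L/2$ with probability at least $1/2$. It thus refutes $\theta$ with probability at least $(8p_h-T^{-2})/2\ge2p_h$.

**Conclusion.** The number of epochs that refute $\theta$ stochastically dominates $\mathrm{Bin}(K,2p_h)$. It is below $p_hK$ with probability at most $e^{-p_hK/4}\le N^{-500}$. By (5), a union bound and $N\ge T$, the rule fails with probability at most $T^{-2}$.

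Finally, $\eta=O_{h,\kappa}(R\log T/T)$, and (11) gives $\sup_x\mathbb P_x(\mathrm{err}_\gamma=1)\le\bar e+T^{-3}$. The second condition in (3) therefore implies the hypothesis of Lemma 3.2(b) with $g=\gamma$. In particular, $\eta\le1$, so $mD\le2Rd_0/\eta=d_0/\delta\le n$. We conclude that
$$\mathbb P(\mathcal C\ne\Gamma_T)\le T^{-2}+T^{-3}\le1/T.\qquad∎$$

## Appendix E. Proof of Theorem 3.4 (Prediction without Mixing)

Take $A_d=\{D=d\}$. Let $\Delta_j$ be the total variation distance in Theorem 3.1 when $b_j\le n$, and zero otherwise.

Condition on $J=j$ and on the path up to $b_j\le n$. Since $2n-b_j\ge n$, contraction and the triangle inequality show that the conditional laws of $X_{2n}$ and $X_{2n+R\ell_j}$ are at distance at most $R\Delta_j$. The left side of (2) is thus at most
$$\frac RM\sum_{j=1}^M\mathbb E\Delta_j\le R\sqrt{\frac{31(1+\log(n+1))}M}\le8R\sqrt{\frac{\log T}M}=\eta.$$
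Here we used Cauchy–Schwarz, Theorem 3.1 and $1+\log(n+1)\le2\log T$. Validity follows from Lemma 3.2(a).

Since $3\sqrt8<9$, the assumed margin implies the hypothesis of Lemma 3.2(b), and in particular $\eta\le1$. The loops completed by time $n$ have total length at most $n$. Fewer than $mR$ of them can be longer than $n/(mR)$. Hence
$$\mathbb P(\text{the rule fails or }mD>n)\le\mathbb P(b_M>n)+mR/M.$$
Finally, $mR/M\le2R/(\eta M)\le\eta$. Lemma 3.2(b) completes the proof. ∎

## Appendix F. Proof of Theorem 3.5 (Lower Bounds)

**(a)** Fix an input in which no label occurs more than $h$ times. Let $z$ be a label absent from it, and set $z_{T+1}=z$. Give time $t$ the regime equal to the number of occurrences of $z_t$ among $z_0,\dots,z_t$.

The resulting $T+2$ states are distinct. Some model in $\mathcal M_h$ therefore visits them deterministically and emits the given observations. Validity for this model forces the procedure to include $z$ with probability at least $1-\alpha$ on this input.

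There are at least $k-T-1$ absent labels. Under the IID model, the probability that some label occurs more than $h$ times is at most $(T+1)^{h+1}\Lambda_h(\mu)^{-(h+1)}$. This proves (a).

**(b)** Consider the event
$$E_{z,y}=\{z\notin\{Z_0,\dots,Z_T\},\ Z_{T+1}=z,\ Y_{T+1}=y\}.$$
It is determined by the multiset of triples: it occurs exactly when no triple starts with $z$ and some triple ends with $(z,y)$. Hence $\mathbb P(z\in\mathcal C\mid E_{z,y})\ge1-\alpha$ whenever $z$ can be unseen.

The pair $(Z_{T+1},Y_{T+1})$ is independent of the calibration data, and the procedure does not see $Z_{T+1}$. It follows that
$$\mathbb P\big(z\in\mathcal C\mid z\notin\{Z_0,\dots,Z_T\},\ Y_{T+1}=y\big)\ge1-\alpha.$$
Average over $y$ and sum over $z$. The number of unseen labels is always at least $k-T-1$, which proves (b).

**A common construction for (c) and (d).** Let $V_t$ be a Markov chain. Given $V$, let the $\chi_t$ be independent bits with means $p(V_t)$. Put $Z_t=(V_t,\chi_t)$, $Y_t=V_t$ and $\Gamma_T=\{(Y_{T+1},0)\}$.

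Suppose that $V_0,\dots,V_T$ always visits a set $\mathcal R$ at most $r$ times, and that $\mathbb P(V_{T+1}\in\mathcal R)\ge1/2$. Take $r$ large and put $\epsilon=c_0/\sqrt{r\log r}$. Under the model $\mathbb P$, let $p\equiv\alpha-\epsilon$. Under a second model $\mathbb P'$, raise $p$ to $\alpha+3\epsilon$ on $\mathcal R$.

Under $\mathbb P'$, the set $\Gamma_T$ errs with probability at least $\alpha+\epsilon$. Validity therefore forces $\mathbb P'(\mathcal C\not\subseteq\Gamma_T)\ge\epsilon$.

Given $V$, the log-likelihood ratio $\log(d\mathbb P'/d\mathbb P)$ of the input is a sum of at most $r$ independent terms. Each has range at most $C\epsilon$ and $\mathbb P'$-mean at most $C\epsilon^2$, where $C=C(\alpha)\ge1$. Choose $c_0=1/C$. The sum then has mean at most $1$. By Hoeffding's inequality, it exceeds $2$ with $\mathbb P'$-probability at most $r^{-2}\le\epsilon/2$. Changing measure gives
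$$\mathbb P(\mathcal C\not\subseteq\Gamma_T)\ge e^{-2}\epsilon/2\ge\epsilon/15.$$

**(c)** Take $V$ constant, let $\mathcal R$ be its single state, and put $r=T+1$.

**(d)** Start $V$ at $0$ on the nonnegative integers. At each of the sites $0,\dots,8M-1$, it stays put or moves one step to the right with equal probability. At all later sites it moves to the right.

At each of the first $8M$ sites, the walk stays on its first attempt and repeats its bit with probability at least $1/4$. These events are independent and give disjoint loops. At least $M$ of them occur, except with probability at most $e^{-M/4}$. The walk leaves these sites by time $32M\le n$, except with probability at most $e^{-2M}$. Hence $\mathbb P(b_M>n)\le2e^{-M/4}$.

The total number $\Sigma$ of stays has mean $8M$ and variance $16M$. By Chebyshev's inequality, $|\Sigma-8M|\le8\sqrt M$ with probability at least $3/4$. On that event, $V_{T+1}=T+1-\Sigma$ belongs to
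$$\mathcal R=\{v:\ |v-(T+1-8M)|\le8\sqrt M\}.$$
Every site in $\mathcal R$ is at least $8M$, so it is visited at most once. The construction applies with $r=\lfloor16\sqrt M\rfloor+1$, and it gives $\epsilon\ge cM^{-1/4}/\sqrt{\log M}$. ∎
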